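\documentclass[a4paper,leqno,12pt]{article}
\usepackage[intlimits]{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{theorem}{section} \numberwithin{equation}{section}
\def\proof{{\bf Proof. }}
\def\endprf{\mbox{$\blacksquare$}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}

\title{The critical concavity of wages for uniqueness\\
of optimal relocation strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their model of a saving and relocating consumer, Iordanov and
Vassilev prove uniqueness of the extremal for a concave wage
distribution $w$ on an interval. We find the least $\alpha$ for which
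concavity of $w^\alpha$ guarantees uniqueness for all lifetimes and
all interior initial locations. It equals $1/2$ if there are initial
assets or monetary relocation costs. If there are neither, it is one
half of the median of $1-\theta$, $\rho/r$ and $1$, where $\theta$ is
the utility parameter, $\rho$ the discount rate and $r$ the interest
rate. At the critical exponent uniqueness holds on bounded convex
regions of any dimension. Below it we construct smooth single-peaked
wage distributions with arbitrarily many optimal strategies.
\end{abstract}

\section{Introduction}\label{sec:intro}

When wages have a single peak, a worker has no doubt about the
direction in which to migrate. It is less clear that there is a
single best answer to the question of how far to go. If a short move
and a long move can be equally good, then identical individuals may
end their lives in different places, and aggregate behaviour cannot
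be inferred from individual optimization alone. Ties of this kind have
been familiar in growth theory since the work of Skiba \cite{Ski78}.

Iordanov and Vassilev \cite{IV07} study a finitely lived consumer who
chooses consumption and a path through a region with
location-dependent wage $w$. For a concave single-peaked $w$ on an
interval they show that the necessary conditions have only one
solution, the marginal utility of wealth being held fixed
\cite[Proposition 7.2]{IV07}. They mention multiple solutions as a
phenomenon suggested by the double-peaked case. Concavity, however,
already excludes bell-shaped wage distributions.

This paper determines how far the concavity hypothesis can be weakened
on the scale of power concavity. Call $w$ \emph{$\alpha$-concave} if
$w^\alpha$ is concave on the region where $w>0$. The condition becomes
weaker as $\alpha>0$ decreases. Let $a_0$ denote initial assets, $\xi$
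the coefficient of monetary relocation costs, $\rho$ the discount
rate, $r$ the interest rate and $\theta\in(0,1)$ the utility
parameter. We show that the least exponent which guarantees
uniqueness, for all lifetimes and all interior initial locations, is
\beq
\alpha_*=\left\{\begin{array}{ll}
1/2, & \textrm{if } a_0+\xi>0 \textrm{ or } \rho\geq r,\\[2pt]
\rho/(2r), & \textrm{if } a_0=\xi=0 \textrm{ and } r(1-\theta)<\rho<r,\\[2pt]
(1-\theta)/2, & \textrm{if } a_0=\xi=0 \textrm{ and } \rho\leq r(1-\theta).
\end{array}\right.
\label{eq:crit}
\eeq
For $\alpha_*$-concave wages the extremal is unique in every spatial
dimension, with the marginal utility of wealth determined by the
trajectory. For any smaller exponent there is no finite bound on the
number of globally optimal strategies, even for smooth single-peaked
wages on an interval. The analysis in \cite{IV07} takes $\xi>0$, so in
that setting the answer is $1/2$ for every choice of the parameters
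and for each lifetime separately. The last two lines of
\eqref{eq:crit} concern the limiting case of a consumer who inherits
nothing and bears only subjective costs of moving. For such a
consumer the fall in marginal utility offsets part of the increasing
returns to migration.

We know of no earlier weakening of the concavity hypothesis for this
model. The standard sufficiency theorem of Mangasarian \cite{Man66}
needs a concave $w$. The closest general results are those on
sublinear elliptic equations by Brezis and Oswald \cite{BO86} and
D\'{\i}az and Sa\'a \cite{DS87}; see \cite{BF14} for the underlying
convexity principles and Picone's identity, and \cite{BFMST} for
extensions that include certain systems. On an interval, with marginal
utility fixed, the sufficiency of the exponent $1/2$ can be read as an
instance of their principle, because $w'(x)/(x-x_0)$ is nonincreasing
between the initial location $x_0$ and the peak. That argument uses
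the order of the real line, and its hypothesis can fail for
$\alpha<1/2$.

To get below $1/2$ we prove that the discounted wage received along an
extremal is a log-concave function of time, with a quantitative bound.
The variance inequality of Brascamp and Lieb \cite{BL76} then shows
that every extremal is nondegenerate. The log-concavity comes from a
function of Pohozaev type, a device used for radial elliptic equations
in, for example, \cite{SW13}. The passage from nondegeneracy to
uniqueness by continuation is also a known scheme; see \cite{FL13}.

Section \ref{sec:model} recalls the model. Section \ref{sec:NC}
eliminates consumption, derives the necessary conditions and states
the main theorem. Sections \ref{sec:half} and \ref{sec:wealth} prove
uniqueness at the exponent $1/2$ and below it, respectively. Section
\ref{sec:examples} constructs the examples which show that
\eqref{eq:crit} cannot be lowered.

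\section{The model}\label{sec:model}

Let $\rho,r,\eta,p,T>0$, $\xi,a_0\geq0$ and $\theta\in(0,1)$. The
consumer of \cite{IV07}, placed here in $\mathbb{R}^d$, maximizes
\beq
\int_0^T e^{-\rho t}\left(\frac{c(t)^{1-\theta}}{1-\theta}
-\eta|z(t)|^2\right)dt+e^{-\rho T}\frac{a(T)^{1-\theta}}{1-\theta}
\label{eq:obj}
\eeq
over nonnegative consumption $c\in L_1$ and velocities $z\in L_2$,
subject to
\beq
\dot a=ra+w(x)-pc-\xi|z|^2,\quad \dot x=z,\quad
a(0)=a_0,\quad x(0)=x_0,\quad a(T)\geq0 .
\label{eq:state}
\eeq
In \cite{IV07} the controls also obey upper bounds which are meant
never to bind. We omit them. By the formulas of section \ref{sec:NC}
the optimal controls are uniformly bounded, so sufficiently large
bounds leave the set of solutions unchanged.

Let $\alpha>0$. By an \emph{$\alpha$-concave wage distribution} we
mean a bounded continuous function $w:\mathbb{R}^d\to\mathbb{R}$ such
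that the set $\Omega:=\{w>0\}$ is nonempty, bounded and convex,
$w\in C^2(\Omega)$, and $w^\alpha$ is concave in $\Omega$. We always
assume that $x_0\in\Omega$, and we write $\beta:=1/\alpha$.

For instance, the product of two positive concave functions has a
concave square root. This covers the bell-shaped profiles
$x^2(1-x)^2+\varepsilon x(1-x)$, $0<\varepsilon<1$, which are not
concave on $(0,1)$.

We call $w$ \emph{regular single-peaked} on $(0,L)$ if $d=1$,
$\Omega=(0,L)$, $w$ is bounded and of class $C^\infty(\mathbb{R})$,
and there is a point $x_1$ with $w'>0$ on $(-\infty,x_1)$ and $w'<0$
on $(x_1,\infty)$. For $L=1$ such a function meets all the standing
assumptions on wages in \cite{IV07}.

\section{Necessary conditions and the critical exponent}\label{sec:NC}

For a trajectory $x\in H^1([0,T];\mathbb{R}^d)$ with $x(0)=x_0$,
define lifetime resources and the relocation burden by
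$$
R(x):=a_0+\int_0^Te^{-rt}\left(w(x)-\xi|\dot x|^2\right)dt,\qquad
D(x):=\int_0^Te^{-\rho t}|\dot x|^2dt .
$$
The constant trajectory has resources
$R_0:=a_0+w(x_0)(1-e^{-rT})/r>0$. Set
\beq
\delta:=\frac{\rho-r(1-\theta)}{\theta},\quad
A:=p^{1-\frac1\theta}\int_0^Te^{-\delta t}dt+e^{-\delta T},\quad
U(R):=\frac{A^\theta R^{1-\theta}}{1-\theta}.
\label{eq:U}
\eeq

\begin{proposition}\label{thm:reduce}
The solutions of \eqref{eq:obj}--\eqref{eq:state} correspond
one-to-one to the trajectories that maximize
$$\Phi(x):=U(R(x))-\eta D(x)$$
subject to $R(x)\geq0$.
\end{proposition}
\proof For a given trajectory the asset equation is the budget
constraint
$$\int_0^Tpc(t)e^{-rt}dt+e^{-rT}a(T)=R(x).$$
It is infeasible if $R(x)<0$, and it forces $c=0$ and $a(T)=0$ if
$R(x)=0$. If $R(x)>0$, put $\lambda=U'(R(x))$. The choice
$$
c(t)=(p\lambda)^{-1/\theta}e^{(r-\rho)t/\theta},\qquad
a(T)=\lambda^{-1/\theta}e^{(r-\rho)T/\theta}
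$$
satisfies the constraint and the first-order conditions with
multiplier $\lambda$. By strict concavity it is the only optimal
choice. It yields utility $\lambda R(x)/(1-\theta)=U(R(x))$. \endprf

\medskip
An \emph{extremal} is a function $x\in C^2([0,T];\Omega)$ with
$R(x)>0$ that satisfies
\beq
\left|\begin{array}{l}
\frac{d}{dt}\left(F(t)\dot x\right)+\lambda e^{-rt}\nabla w(x)=0,\\[2pt]
x(0)=x_0,\quad \dot x(T)=0,\\[2pt]
\lambda=U'(R(x)),
\end{array}\right.
\label{eq:EL}
\eeq
where $F(t):=2(\xi\lambda e^{-rt}+\eta e^{-\rho t})$. The first two
lines are system (5.2) of \cite{IV07}. The third is the transversality
condition for assets, and it allows different extremals to have
different multipliers.

\begin{proposition}\label{thm:exist}
For an $\alpha$-concave wage distribution an optimal trajectory
exists. Every optimal trajectory is an extremal with $R(x)\geq R_0$,
and takes its values in $K:=\{w\geq w(x_0)\}$.
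\end{proposition}
\proof Trajectories with $\Phi(x)\geq U(R_0)$ satisfy $R(x)\geq R_0$.
They form a bounded set in $H^1$, since $w$ is bounded and $\eta>0$.
Weak convergence in $H^1$ implies uniform convergence, so $R$ and $-D$
are weakly upper semicontinuous. Hence the maximum is attained.

The set $K\subset\Omega$ is compact and convex. Projecting a
trajectory onto $K$ does not increase its speed, and strictly raises
the wage whenever the trajectory is outside $K$. Thus an optimal
trajectory stays in $K$. It can be varied in every direction, and
\eqref{eq:EL} is the Euler--Lagrange equation with its natural
boundary condition. \endprf

\medskip
We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\rho,r,\eta,p>0$, $\xi,a_0\geq0$ and $\theta\in(0,1)$, and define
$\alpha_*$ by \eqref{eq:crit}.
\begin{enumerate}
\item[i)] For every $d\geq1$, every $T>0$, every $\alpha_*$-concave
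wage distribution and every $x_0\in\Omega$ there is exactly one
extremal. It is the only optimal trajectory.
\item[ii)] Let $0<\alpha<\alpha_*$ and $N\in\mathbb{N}$. Let $T>0$ be
arbitrary if $a_0+\xi>0$ or $\alpha<(1-\theta)/2$, and sufficiently
large otherwise. Then there are an $\alpha$-concave wage distribution,
regular single-peaked on $(0,1)$, and a point $x_0\in(0,1)$ for which
there exist $N+1$ optimal trajectories with pairwise different
terminal locations.
\end{enumerate}
\end{theorem}

Part i) follows from Theorem \ref{thm:half} when $\alpha_*=1/2$ and
from Theorem \ref{thm:wealth} otherwise. Part ii) is proved in section
\ref{sec:examples}.

\section{Uniqueness for wages with a concave square root}\label{sec:half}

We begin with notation that serves for all exponents. Let $w$ be
$\alpha$-concave, let $u:=w^\alpha$, and let $x$ be an extremal. Put
$$
v(t):=u(x(t)),\qquad g(t):=\nabla u(x(t)),\qquad
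M(t):=-\nabla^2u(x(t)).
$$
We regard $M(t)$ as a positive semidefinite bilinear form. Define also
\beq
\nu(t):=\beta\lambda e^{-rt}w(x(t))>0,\qquad
\Gamma(t):=\frac{M(\dot x,\dot x)}{v}+\frac{\nu|g|^2}{Fv^2}\geq0 .
\label{eq:nuGamma}
\eeq
Up to a constant factor, $\nu$ is the discounted wage. Since
$\lambda e^{-rt}\nabla w(x)=\nu g/v$ and $\dot v=g\cdot\dot x$, system
\eqref{eq:EL} gives
\beq
\frac{d}{dt}(F\dot v)=-F\Gamma v,\qquad
F(t)\dot v(t)=\int_t^TF\Gamma v\,ds\geq0 .
\label{eq:v}
\eeq
In particular, the wage is nondecreasing along every extremal, and all
extremals lie in $K$.

The next lemma is an application of Picone's identity.

\begin{lemma}\label{thm:picone}
Let $h\in H^1([0,T];\mathbb{R}^d)$ with $h(0)=0$, and put $k:=h/v$ and
$\psi:=g\cdot k$. Then
$$
\int_0^TF|\dot h|^2dt\geq\int_0^T\left(Fv^2|\dot k|^2+\nu\psi^2\right)dt .
$$
\end{lemma}
\proof We have $|\dot h|^2=v^2|\dot k|^2+\dot v\,\frac{d}{dt}(v|k|^2)$.
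Multiply by $F$ and integrate the last term by parts. The boundary
terms vanish because $k(0)=0$ and $\dot v(T)=0$. By \eqref{eq:v} this
term contributes $\int_0^TF\Gamma v^2|k|^2dt$, and
$F\Gamma v^2|k|^2\geq\nu|g|^2|k|^2\geq\nu\psi^2$. \endprf

\begin{theorem}\label{thm:half}
If $w$ is $1/2$-concave, then for all values of the parameters there
is exactly one extremal, and it is the only optimal trajectory.
\end{theorem}
\proof Let $x$ and $y$ be extremals and put $h=y-x$. We use the
notation above for $x$, with $\beta=2$. Concavity of $u$ gives
$0<u(y)\leq v+g\cdot h$. Squaring, we obtain
$$
\lambda e^{-rt}\left(w(y)-w(x)\right)\leq
\lambda e^{-rt}\nabla w(x)\cdot h+\tfrac12\nu\psi^2 .
$$
As $U$ is concave, $U(R(y))-U(R(x))\leq\lambda(R(y)-R(x))$. Therefore
$$
\Phi(y)-\Phi(x)\leq
\int_0^T\left(\lambda e^{-rt}\nabla w(x)\cdot h-F\dot x\cdot\dot h\right)dt
+\frac12\int_0^T\left(\nu\psi^2-F|\dot h|^2\right)dt .
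$$
The first integral is zero by \eqref{eq:EL}. Lemma \ref{thm:picone}
now gives
$$\Phi(y)-\Phi(x)\leq-\frac12\int_0^TFv^2|\dot k|^2dt,$$
which is negative unless $y=x$. Since the roles of $x$ and $y$ can be
exchanged, $y=x$. The remaining claims follow from Proposition
\ref{thm:exist}. \endprf

\medskip
\textbf{Remark.} The same argument applies to the linear function
$U(R)=\lambda R$. For $1/2$-concave $w$ and each fixed $\lambda>0$,
the first two lines of \eqref{eq:EL} therefore have at most one
solution in $\Omega$. This is the form of uniqueness considered in
\cite[Proposition 7.2]{IV07}.

\section{Uniqueness without initial assets and monetary costs}\label{sec:wealth}

For $\alpha<1/2$ it is no longer enough to bound $U$ by its tangent.
We have to use the decline of marginal utility.

\begin{theorem}\label{thm:wealth}
Let $a_0=\xi=0$, and let $w$ be $\alpha$-concave, where
\beq
\max\left\{1-\theta,\ \frac{\rho}{r}\left(1-e^{-rT}\right)\right\}
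\leq2\alpha<1 .
\label{eq:cond}
\eeq
Then there is exactly one extremal, and it is the only optimal
trajectory.
\end{theorem}

The assumptions of the theorem are in force in the three lemmas below.
Thus $\beta>2$, $F=2\eta e^{-\rho t}$, and along an extremal
$\int_0^T\nu\,dt=\beta\lambda R(x)$.

\subsection{Log-concavity of the discounted wage}

\begin{lemma}\label{thm:logconc}
Along a nonconstant extremal the function
$\Lambda:=-\frac{d^2}{dt^2}\ln\nu$ satisfies
$$\Lambda(t)>(\beta-2)\Gamma(t),\qquad 0<t<T .$$
\end{lemma}
\proof We have $g(T)\neq0$, for otherwise uniqueness for the Cauchy
problem at $t=T$ would make $x$ constant. Hence $\Gamma(T)>0$. By
\eqref{eq:v}, the function $\ell:=\dot v/v$ is positive on $[0,T)$,
and $\ell(t)/(T-t)\to\Gamma(T)$ as $t\to T$. It follows that
$P:=F|\dot x|^2$ is positive on $[0,T)$. Since $P=O((T-t)^2)$, we
also have $P/\ell\to0$ as $t\to T$.

Equations \eqref{eq:EL}, \eqref{eq:nuGamma} and \eqref{eq:v} give
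\beq
\dot\nu=(\beta\ell-r)\nu,\qquad
\dot\ell=\rho\ell-\ell^2-\Gamma,\qquad
\dot P=\rho P-2\ell\nu ,
\label{eq:three}
\eeq
and the Cauchy--Schwarz inequality gives
\beq
P\Gamma\geq\frac{\nu|g|^2|\dot x|^2}{v^2}\geq\nu\ell^2 .
\label{eq:CS}
\eeq
Consequently,
$$\frac{d}{dt}\frac{P}{\ell}=P-2\nu+\frac{P\Gamma}{\ell^2}\geq P-\nu .$$
The function $H:=2\alpha\nu+P-\rho P/\ell$ therefore satisfies
$$\dot H\leq(\rho-2\alpha r)\nu,\qquad \lim_{t\to T}H(t)=2\alpha\nu(T).$$

If $\rho\leq2\alpha r$, it follows at once that $H>0$. If
$\rho>2\alpha r$, we use $\nu(s)\leq\nu(T)e^{r(T-s)}$, which holds
because the wage is nondecreasing. This yields
$$
H(t)\geq\nu(T)e^{r(T-t)}
\left[2\alpha-\frac{\rho}{r}\left(1-e^{-r(T-t)}\right)\right],
$$
which is positive for $t>0$ by \eqref{eq:cond}. Finally, by
\eqref{eq:three} and \eqref{eq:CS}, we have $\Lambda=-\beta\dot\ell$ and
$$
\Lambda-(\beta-2)\Gamma=\beta\left(2\alpha\Gamma+\ell^2-\rho\ell\right)
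\geq\frac{\beta\ell^2H}{P}>0 .\qquad\endprf
$$

For a function $\psi$ on $[0,T]$ write
$\bar\psi:=\int_0^T\nu\psi\,dt\big/\int_0^T\nu\,dt$. We need the
one-dimensional case of the Brascamp--Lieb inequality
\cite[Theorem 4.1]{BL76}, and include its short proof for an interval.

\begin{lemma}\label{thm:BL}
Along a nonconstant extremal, every $\psi\in C^1[0,T]$ satisfies
$$\int_0^T\nu(\psi-\bar\psi)^2dt\leq\int_0^T\frac{\nu\dot\psi^2}{\Lambda}\,dt .$$
\end{lemma}
\proof Denote the left-hand side by $I$, and assume that the
right-hand side is finite. Define $\zeta$ by
$\nu(t)\zeta(t)=\int_0^t\nu(\psi-\bar\psi)ds$. Then
$\zeta(0)=\zeta(T)=0$ and $\psi-\bar\psi=\dot\zeta+\zeta\dot\nu/\nu$.
Expanding the square and integrating by parts, we get
$I=\int_0^T\nu(\dot\zeta^2+\Lambda\zeta^2)dt$. On the other hand,
$$
I=-\int_0^T\nu\zeta\dot\psi\,dt\leq
\left(\int_0^T\nu\Lambda\zeta^2dt\right)^{1/2}
\left(\int_0^T\frac{\nu\dot\psi^2}{\Lambda}\,dt\right)^{1/2}.
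$$
The first factor is at most $I^{1/2}$, which proves the claim. \endprf

\subsection{Nondegeneracy and continuation}

Consider a variation $h$ of an extremal, and define $k$ and $\psi$ as
in Lemma \ref{thm:picone}. The first variation of $R$ is
$\lambda^{-1}\int_0^T\nu\psi\,dt=\beta R\bar\psi$, so that of
$\lambda=U'(R)$ is $-\theta\beta\lambda\bar\psi$. The linearization of
\eqref{eq:EL} is thus
\beq
\frac{d}{dt}(F\dot h)+\lambda e^{-rt}\nabla^2w(x)h
-\theta\beta\bar\psi\,\frac{\nu g}{v}=0,\qquad h(0)=0,\quad\dot h(T)=0 .
\label{eq:lin}
\eeq

\begin{lemma}\label{thm:nondeg}
For every extremal, the only $C^2$ solution of \eqref{eq:lin} is $h=0$.
\end{lemma}
\proof From $w=u^\beta$ we obtain
$$\lambda e^{-rt}\nabla^2w(x)h\cdot h=-\nu vM(k,k)+(\beta-1)\nu\psi^2 .$$
Multiplying \eqref{eq:lin} by $-h$ and integrating gives
$$
0=\int_0^T\left(F|\dot h|^2+\nu vM(k,k)-(\beta-1)\nu\psi^2
+\theta\beta\nu\bar\psi^2\right)dt .
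$$
Put $E:=Fv^2|\dot k|^2+\nu vM(k,k)\geq0$. The inequality
$1-\theta\leq2\alpha$ means that $\theta\beta\geq\beta-2$. Together
with Lemma \ref{thm:picone}, this shows that
\beq
0\geq\int_0^TE\,dt-(\beta-2)\int_0^T\nu(\psi-\bar\psi)^2dt .
\label{eq:Q}
\eeq

If $x$ is constant, then $g=0$ and $\psi=0$, so $E=0$. Suppose that
$x$ is nonconstant. We have $\dot\psi=g\cdot\dot k-M(\dot x,k)$ and
$M(\dot x,k)^2\leq M(\dot x,\dot x)M(k,k)$. By the Cauchy--Schwarz
inequality,
$$
\dot\psi^2\leq\left(\frac{|g|^2}{Fv^2}+\frac{M(\dot x,\dot x)}{\nu v}\right)E
=\frac{\Gamma E}{\nu}.
$$
Inequality \eqref{eq:Q} and Lemma \ref{thm:BL} now give
$$0\geq\int_0^T\left(1-\frac{(\beta-2)\Gamma}{\Lambda}\right)E\,dt ,$$
and Lemma \ref{thm:logconc} again forces $E=0$. In both cases
$\dot k=0$. Since $k(0)=0$, we conclude that $h=0$. \endprf

\medskip
\textbf{Proof of Theorem \ref{thm:wealth}.} On the open subset of
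$C^1([0,T];\mathbb{R}^d)$ consisting of functions with values in
$\Omega$, define
\beq
\mathcal{T}(x)(t):=U'(R(x))\int_0^t\frac1{F(s)}
\int_s^Te^{-rs'}\nabla w(x(s'))\,ds'\,ds .
\label{eq:T}
\eeq
This map is continuously differentiable. Its derivative is a bounded
operator from $C^1$ to $C^2$, and hence is compact on $C^1$. Consider
$$\Sigma:=\{(\tau,x):\ 0\leq\tau\leq1,\ x=x_0+\tau\mathcal{T}(x)\}.$$
For $\tau>0$ the solutions are exactly the extremals of the problem
with $\eta$ replaced by $\eta/\tau$. Condition \eqref{eq:cond} does
not involve $\eta$, so the lemmas above apply to them.

All these solutions take values in $K$, and so they satisfy
$R(x)\geq R_0$. By \eqref{eq:T} they are bounded in $C^2$, and
therefore $\Sigma$ is compact. At each point of $\Sigma$ the operator
$\mathrm{Id}-\tau\mathcal{T}'(x)$ is injective: this is trivial for
$\tau=0$ and is Lemma \ref{thm:nondeg} for $\tau>0$. By the Fredholm
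alternative it is invertible. The implicit function theorem and the
compactness of $\Sigma$ show that the number of solutions is finite
and locally constant in $\tau$. It equals one for $\tau=0$, hence also
for $\tau=1$. Proposition \ref{thm:exist} completes the proof. \endprf

\medskip
For a given wage distribution, uniqueness of the optimum survives
small initial assets and small monetary costs.

\begin{cor}\label{thm:robust}
Fix $x_0$, $T$, $\rho$, $r$, $\eta$, $p$, $\theta$ and an
$\alpha$-concave $w$ such that \eqref{eq:cond} holds. There is
$\varepsilon>0$ such that the optimal trajectory is unique whenever
$a_0,\xi\in[0,\varepsilon)$.
\end{cor}
\proof Let $x^*$ be the extremal for $a_0=\xi=0$. With the general
expressions for $R$ and $F$, formula \eqref{eq:T} defines a
continuously differentiable function of $(x,a_0,\xi)$ near
$(x^*,0,0)$. By the implicit function theorem, a fixed
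$C^1$-neighbourhood of $x^*$ contains only one extremal when $a_0$ and
$\xi$ are small. By Proposition \ref{thm:exist} and \eqref{eq:EL},
optimal trajectories stay in $K$, satisfy $R\geq R_0$ and remain
bounded in $C^2$ as $(a_0,\xi)\to0$. Each of their $C^1$ limit points
is an extremal for $a_0=\xi=0$, and so equals $x^*$. Hence they all
lie in the above neighbourhood for small $a_0$ and $\xi$. \endprf

\section{Single-peaked wages with many optimal strategies}\label{sec:examples}

In this section $d=1$, $\beta=1/\alpha>2$ and $N\in\mathbb{N}$. We
shall make $w^\alpha$ a concave function with nearly linear pieces of
rapidly decreasing slopes. Just after a change of slope it does not
pay to go further. Much further on it pays again, because the wage
grows like the $\beta$-th power of distance while the costs are
quadratic. We place each change of slope so that the new option ties
with the earlier ones.

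\subsection{A construction of ties}

We measure displacement by $y=x-x_0$ and denote the initial wage by
$\sigma^\beta$, where $\sigma>0$. Let $f$ be a bounded nondecreasing
Lipschitz function on $[0,\infty)$ with $f(0)=\sigma^\beta$. Write
$V(f)$ for the maximum of $\Phi$, computed with the wage $f$, over
nondecreasing trajectories with $y(0)=0$ and $R(y)\geq0$. Clearly $V$
is nondecreasing in $f$. As in Proposition \ref{thm:exist}, maximizers
exist and satisfy $R\geq R_0$. Put
$$
\lambda_0:=U'(R_0),\qquad
\mu(t):=\frac{\int_t^Te^{-rs}ds}{2\left(\xi e^{-rt}+\eta e^{-\rho t}/\lambda_0\right)},
\qquad G:=\int_0^T\mu(t)\,dt .
$$

\begin{lemma}\label{thm:speed}
If $f$ has Lipschitz constant $\omega$ on $[Y,\infty)$, where
$Y\geq0$, then every maximizer for $f$ satisfies $y(T)\leq Y+\omega G$.
\end{lemma}
\proof We may assume that $y(t_0)=Y$ for some $t_0$. For a measurable
set $B\subset[t_0,T]$ let $h(t):=\int_{B\cap[0,t]}\dot y\,ds$. For
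$0<\varepsilon<1$ the trajectory $y-\varepsilon h$ is nondecreasing,
equals $y$ on $[0,t_0]$ and is at least $Y$ afterwards. Its wage falls
short of that of $y$ by at most $\varepsilon\omega h$. Comparing the
values of $\Phi$ and letting $\varepsilon\to0$, we find, with
$\lambda=U'(R(y))\leq\lambda_0$,
$$
\int_B2\left(\xi\lambda e^{-rt}+\eta e^{-\rho t}\right)\dot y^2dt
\leq\lambda\omega\int_0^Te^{-rt}h\,dt
=\lambda\omega\int_B\dot y(t)\int_t^Te^{-rs}ds\,dt .
$$
Since $B$ is arbitrary, $\dot y\leq\omega\mu$ a.e.\ on $[t_0,T]$. It
remains to integrate. \endprf

\medskip
The construction depends on numbers $S_0\geq\sigma$, $\varkappa>0$ and
$n_0=1,n_1,\dots,n_N$ with $n_j\geq4n_{j-1}$. They determine levels
$S_j$ and slopes $\gamma_{j+1}$ by
$$
S_j:=n_jS_0,\qquad \gamma_1:=\left(\varkappa S_0^{2-\beta}\right)^{1/2},
\qquad \gamma_{j+1}:=\gamma_1n_j^{1-\beta}\qquad(0\leq j\leq N),
$$
and comparison wages by
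$$
f_0(y):=\min\{\sigma+\gamma_1y,\,4S_0\}^\beta,\qquad
\hat f_j(y):=\min\{\sigma+\gamma_jy,\,S_j\}^\beta\qquad(1\leq j\leq N).
$$

\begin{proposition}\label{thm:ties}
Suppose that
\beq \beta8^{\beta-1}\varkappa G\leq1 \label{eq:gap}\eeq
and
\beq V(\hat f_j)>V(f_0),\qquad j=1,\dots,N. \label{eq:profit}\eeq
Then for each $L\geq5S_N/\gamma_{N+1}$ there are an $\alpha$-concave
wage distribution, regular single-peaked on $(0,L)$, and a point
$x_0\in(0,L)$ for which there exist $N+1$ optimal trajectories with
pairwise different terminal locations.
\end{proposition}
\proof The number $\omega:=\beta(8S_j)^{\beta-1}\gamma_{j+1}$ does not
depend on $j$. Condition \eqref{eq:gap} says that
$\gamma_1\omega G\leq S_0$.

\textbf{Step 1.} Fix a smooth nondecreasing function $\chi$ equal to
$0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Given
$s_i\in[4S_{i-1},S_i]$ for $1\leq i\leq j$, define $u_j$ on
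$\mathbb{R}$ by
$$
y=\int_\sigma^{u_j(y)}\left[\frac1{\gamma_1}+\sum_{i=1}^j
\left(\frac1{\gamma_{i+1}}-\frac1{\gamma_i}\right)
\chi\left(\frac{q}{s_i}\right)\right]dq ,
$$
and put $f_j:=\min\{u_j,4S_j\}^\beta$ on $[0,\infty)$. For $j=0$ this
agrees with the earlier definition. The integrand is positive and
nondecreasing, so $u_j$ is smooth and concave, with $u_j'>0$. For
$j\geq1$ it coincides with $u_{j-1}$ where $u_j\leq s_j$. We call
$u_j(y(T))$ the \emph{terminal level} of a trajectory $y$.

Where $u_j\geq2S_j$ we have $u_j'=\gamma_{j+1}$, so $f_j$ has
Lipschitz constant $\omega$ there. By Lemma \ref{thm:speed}, every
maximizer for $f_j$ has terminal level at most
\beq 2S_j+\gamma_{j+1}\omega G\leq3S_j. \label{eq:level}\eeq

\textbf{Step 2.} Let $y_0$ be a maximizer for $f_0$. We choose
$s_1,\dots,s_N$ successively so that $V(f_j)=V(f_0)$ and $f_j$ has a
maximizer $y_j$ with terminal level in $[4S_{j-1},3S_j]$.

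Suppose that $s_1,\dots,s_{j-1}$ have been chosen, and define $Y$ by
$u_{j-1}(Y)=4S_{j-1}$. For every $s_j$ we have $f_j\geq f_{j-1}$, with
equality on $[0,Y]$. Let $I_-$ be the set of $s_j\in[4S_{j-1},S_j]$
for which some maximizer for $f_j$ has $y(T)\leq Y$. Define $I_+$ in
the same way with $y(T)\geq Y$. These two sets cover the interval.

They are also closed. Indeed, $f_j$ depends continuously on $s_j$ in
the uniform norm. Along a convergent sequence of values of $s_j$ the
maximizers are bounded in $H^1$ and satisfy $R\geq R_0>0$. A
subsequence converges weakly and uniformly, and by upper
semicontinuity its limit is a maximizer for the limiting wage.

Take $s_j=4S_{j-1}$. Where $u_j\geq2S_{j-1}$ we have
$u_j'\leq\gamma_j$, and where $u_j\geq8S_{j-1}$ we have
$u_j'=\gamma_{j+1}$. On the set $\{u_j\geq2S_{j-1}\}$ the Lipschitz
constant of $f_j$ is therefore at most
$$
\max\left\{\beta(8S_{j-1})^{\beta-1}\gamma_j,\
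\beta(4S_j)^{\beta-1}\gamma_{j+1}\right\}=\omega .
$$
By Lemma \ref{thm:speed}, maximizers have terminal level at most
$2S_{j-1}+\gamma_j\omega G\leq3S_{j-1}$. Hence $4S_{j-1}\in I_-$.

Take $s_j=S_j$. Then $u_j'\geq\gamma_j$ where $u_j\leq S_j$, so
$f_j\geq\hat f_j$. By \eqref{eq:profit}, $V(f_j)>V(f_0)=V(f_{j-1})$.
No maximizer can then stay in $[0,Y]$, and hence $S_j\in I_+$.

Since an interval is connected, we can choose $s_j\in I_-\cap I_+$.
Membership in $I_-$ gives $V(f_j)=V(f_{j-1})$. Membership in $I_+$,
together with \eqref{eq:level}, gives the required $y_j$.

At the end of this process $u_N=u_j$ and $f_N=f_j$ along $y_j$. Thus
$y_0,\dots,y_N$ are all maximizers for $f_N$. Their terminal levels
lie in the disjoint intervals $[\sigma,3S_0]$ and $[4S_{j-1},3S_j]$,
$1\leq j\leq N$.

\textbf{Step 3.} It remains to complete $f_N$ to a single-peaked wage
distribution. Put $x_0:=\sigma/(2\gamma_1)$ and
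$\tilde u(x):=u_N(x-x_0)$. Then $\tilde u(0)=\sigma/2$ and
$\tilde u(L)>4S_N$. On $[0,L]$ consider the concave function
$$\min\left\{(b_1x)^\alpha,\ \tilde u(x),\ (b_2(L-x))^\alpha\right\}.$$
Choose $b_1$ with $(b_1x_0)^\alpha>\tilde u(L)$. Choose $b_2$ so that
the last two functions cross where $\tilde u=7S_N/2$. The minimum then
has exactly two corners, one in $(0,x_0)$ and one at this crossing.

Near each corner replace the minimum of the two functions
$\varphi_1,\varphi_2$ that meet there by
$\frac12\left(\varphi_1+\varphi_2-\vartheta(\varphi_1-\varphi_2)\right)$.
Here $\vartheta$ is smooth, even and convex, $\vartheta(q)=|q|$
outside a small open interval about zero, and $\vartheta''>0$ inside
it. The new function does not exceed the minimum. Its derivative is a
convex combination of $\varphi_1'$ and $\varphi_2'$. Its second
derivative is negative where the change takes place, since
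$\varphi_1'\neq\varphi_2'$ there.

We obtain a concave function $u$, smooth and positive in $(0,L)$, with
exactly one critical point. It equals $\tilde u$ on the set
$\{\sigma\leq\tilde u\leq3S_N\}$. The function $w:=u^\beta$ equals
$b_1x$ near $0$ and $b_2(L-x)$ near $L$. It therefore extends to a
regular single-peaked, $\alpha$-concave wage distribution, and
$w(x)\leq f_N(\max\{x-x_0,0\})$ for all $x\in\mathbb{R}$.

Given any trajectory $x$, put $y(t):=\max_{s\leq t}x(s)-x_0$. Then
$0\leq\dot y\leq|\dot x|$ and $w(x)\leq f_N(y)$. Hence
$\Phi(x)\leq V(f_N)$ for the wage $w$. Each of the trajectories
$x_0+y_j$ attains this bound. \endprf

\subsection{Choice of the parameters}

We verify \eqref{eq:profit} by means of a simple trajectory. Let
$t_1\geq0$, $\Delta>0$ and $t_1+2\Delta\leq T$. The consumer waits
until $t_1$, covers the distance $S_j/\gamma_j$ at constant speed
during $[t_1,t_1+\Delta]$, and then stops. Put
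$$m_j:=n_j^2\,n_{j-1}^{2\beta-2},$$
so that $(S_j/\gamma_j)^2=m_jS_0^\beta/\varkappa$. Since
$S_j^\beta-\sigma^\beta\geq S_j^\beta/2$, for the wage $\hat f_j$ this
trajectory satisfies
\beq
R\geq R_0+S_0^\beta\left(\frac{\Delta}{2}e^{-r(t_1+2\Delta)}n_j^\beta
-\frac{\xi m_j}{\varkappa\Delta}\right),\qquad
D\leq\frac{S_0^\beta m_je^{-\rho t_1}}{\varkappa\Delta}.
\label{eq:test}
\eeq
As $\beta>2$, the ratio $n_j^\beta/m_j$ tends to infinity with $n_j$
when $n_{j-1}$ is fixed. We also note that
\beq
G\leq\frac{\lambda_0}{2\eta r}\int_0^Te^{(\rho-r)t}dt,
\qquad\textrm{and}\qquad G\leq\frac{T}{2r\xi}\ \textrm{ if }\xi>0 .
\label{eq:G}
\eeq

\textbf{Proof of Theorem \ref{thm:main} ii).} In each case below,
$C_1,C_2,\dots$ denote positive constants independent of $S_0$ and of
the $n_j$.

\textbf{Case I: $a_0+\xi>0$.} Fix any $T>0$ and take
$\sigma=S_0=\varepsilon$. If $a_0>0$, then $\lambda_0\leq U'(a_0)$.
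Thus one of the estimates \eqref{eq:G} bounds $G$ independently of
$\varepsilon$, and we can fix $\varkappa$ so that \eqref{eq:gap} holds
for all $\varepsilon$. Since $f_0\leq(4\varepsilon)^\beta$, we have
$V(f_0)\leq U(a_0+C_1\varepsilon^\beta)$. With $t_1=0$ and
$\Delta=T/2$, \eqref{eq:test} gives
$$
V(\hat f_j)\geq U\left(a_0+\varepsilon^\beta(C_2n_j^\beta-C_3m_j)\right)
-C_4\varepsilon^\beta m_j
$$
whenever $C_2n_j^\beta\geq C_3m_j$. Choose $n_1,\dots,n_N$
successively so large that
$$U'(a_0+1)\left(C_2n_j^\beta-C_3m_j-C_1\right)>C_4m_j .$$
For small $\varepsilon$ the arguments of $U$ in the bounds for
$V(f_0)$ and $V(\hat f_j)$ are at most $a_0+1$. Concavity of $U$ then
yields \eqref{eq:profit}. Moreover,
$S_N/\gamma_{N+1}=n_N^\beta\varepsilon^{\beta/2}\varkappa^{-1/2}$
tends to zero with $\varepsilon$. Proposition \ref{thm:ties} therefore
applies with $L=1$.

\smallskip
In the remaining cases $a_0=\xi=0$, and the value of $L$ is
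immaterial. Indeed, replacing $w(x)$ by $L^{-2/(1-\theta)}w(Lx)$ and
each trajectory $x$ by $x/L$ multiplies $\Phi$ by $L^{-2}$. It is thus
enough to verify \eqref{eq:gap} and \eqref{eq:profit}. We take
$\sigma=1$.

\textbf{Case II: $\alpha<(1-\theta)/2$.} Fix any $T>0$, take $S_0=1$
and fix $\varkappa$ satisfying \eqref{eq:gap}. Then $V(f_0)$ does not
depend on the $n_j$. With $t_1=0$ and $\Delta=T/2$, \eqref{eq:test}
gives
$$V(\hat f_j)\geq C_1n_j^{\beta(1-\theta)}-C_2n_j^2n_{j-1}^{2\beta-2}.$$
Since $\beta(1-\theta)>2$, we obtain \eqref{eq:profit} by choosing the
$n_j$ successively large.

\smallskip
We are left with $(1-\theta)/2\leq\alpha<\alpha_*$. By \eqref{eq:crit},
this implies $\rho>r(1-\theta)$ and $\beta\rho>2r$. In particular
$\delta>0$ in \eqref{eq:U}. For $T\geq2$ the numbers $A$, $R_0$ and
$\lambda_0$ are then bounded and bounded away from zero. From now on
the constants $C_i$ are also independent of $T\geq2$.

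\textbf{Case III: $\rho\leq r$.} Take $S_0=1$. By \eqref{eq:G},
condition \eqref{eq:gap} holds with $\varkappa=C_1/T$ for a small
$C_1$. We have $V(f_0)\leq U(4^\beta/r)\leq C_2$. Fix $b>0$,
independent of $T$, with $U(be^{-2r}/2)\geq C_2+1$.

Put $n_j:=T^{q_j}$, where $0=q_0<q_1<\dots<q_N$ are fixed numbers
satisfying
$$\left(\frac{\beta\rho}{r}-2\right)q_j>1+(2\beta-2)q_{j-1}.$$
For each $j\geq1$ use \eqref{eq:test} with $\Delta=1$ and
$e^{rt_1}=n_j^\beta/b$. For large $T$ we have $n_j\geq4n_{j-1}$ and
$0\leq t_1\leq T-2$. We obtain $R\geq be^{-2r}/2$ and
$$
D\leq C_3\,T\,n_j^{2-\beta\rho/r}\,n_{j-1}^{2\beta-2}\to0
\qquad\textrm{as }T\to\infty .
$$
Hence \eqref{eq:profit} holds for all large $T$.

\textbf{Case IV: $\rho>r$.} Take
$$S_0:=e^{\alpha rT}/n_N,\qquad \varkappa:=\varkappa_0e^{-(\rho-r)T},$$
where $\varkappa_0$ and the $n_j$ will not depend on $T$. For large
$T$ we have $S_0\geq1$. By \eqref{eq:G}, condition \eqref{eq:gap}
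holds if $\varkappa_0$ is small.

We first bound $V(f_0)$. The inequality
$(1+q)^\beta\leq1+C_1(q+q^\beta)$ for $q\geq0$, applied with
$q=\min\{\gamma_1y,4S_0-1\}$, gives
$$f_0(y)\leq1+C_2\left(\gamma_1y+\varkappa y^2\right).$$
Every trajectory satisfies $y(t)^2\leq De^{\rho t}/\rho$, by the
Cauchy--Schwarz inequality. For the wage $f_0$, concavity of $U$
therefore yields
$$
\Phi(y)-U(R_0)\leq C_3\,\varepsilon_T\sqrt D+C_3\varkappa_0D-\eta D,
\qquad \varepsilon_T:=\gamma_1\int_0^Te^{(\rho/2-r)t}dt .
$$
Fix $\varkappa_0$ so small that also $C_3\varkappa_0\leq\eta/2$. Then
$V(f_0)\leq U(R_0)+C_4\varepsilon_T^2$.

Next use \eqref{eq:test} with $t_1=T-2$ and $\Delta=1$. It gives
$R\geq R_0+\frac12(n_j/n_N)^\beta$ and $D\leq C_5m_j/n_N^\beta$. Since
$U'(R_0+1)$ is bounded away from zero,
$$V(\hat f_j)\geq U(R_0)+\left(C_6n_j^\beta-\eta C_5m_j\right)n_N^{-\beta}.$$
Choose the $n_j$ successively so that the expression in parentheses is
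at least $1$. With these numbers fixed,
$\gamma_1^2=\varkappa_0n_N^{\beta-2}e^{-(\rho-2\alpha r)T}$, and hence
$$
\varepsilon_T\leq\left(\varkappa_0n_N^{\beta-2}\right)^{1/2}\,T\,
\max\left\{e^{-(\rho/2-\alpha r)T},\ e^{-(1-\alpha)rT}\right\}\to0
\qquad\textrm{as }T\to\infty .
$$
For all large $T$ we thus have $C_4\varepsilon_T^2<n_N^{-\beta}$,
which gives \eqref{eq:profit}. \endprf

\medskip
\textbf{Remark.} Some restriction on the lifetime in Cases III and IV
is unavoidable. If $a_0=\xi=0$ and $\rho(1-e^{-rT})\leq r(1-\theta)$,
then Theorem \ref{thm:wealth} and Case II show that the critical
exponent for this particular $T$ is exactly $(1-\theta)/2$. For
$a_0=\xi=0$ and a fixed longer lifetime, our results place the
critical exponent between $(1-\theta)/2$ and
$\frac12\min\{1,\rho(1-e^{-rT})/r\}$, and show that it tends to
$\alpha_*$ as $T\to\infty$. We do not determine its value for each
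such $T$.

\end{document}
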